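# How Much Independence Is Needed When Choosing from Large Tournaments?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the edges of a tournament on $n$ alternatives are oriented independently, with probabilities in $[p,1-p]$. Saile and Suksompong showed that, with high probability, the top cycle selects every alternative if $p\in\omega(1/n)$, and the uncovered set does so if $p\in\omega(\sqrt{\log n/n})$. We determine how far these results extend to $k$-wise independent edges. For every fixed $k$, we find, up to constant factors, the largest probability with which each solution can exclude an alternative. The top cycle keeps its threshold when $k=4$, whereas $k=3$ is insufficient even for $p=1/2$. For the uncovered set, $k=11$ is insufficient even for $p=1/2$, and for fixed $k\ge12$ the threshold is $n^{-1/2+1/(2\lfloor k/4\rfloor-2)}$. To recover a threshold of order $\sqrt{\log n/n}$, independence of order $\log n$ is necessary and sufficient. The main step is a construction of exactly $k$-wise independent tournaments for which a union bound over many overlapping events is tight.

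## 1 Introduction

A tournament solution is useful only if it rules out some alternatives, and in large random tournaments several classical solutions do not. Saile and Suksompong (2018) showed that this phenomenon tolerates very uneven edge probabilities. If all of them lie in $[p,1-p]$, then the top cycle is likely to contain every alternative once $p\in\omega(1/n)$, and so is the uncovered set once $p\in\omega(\sqrt{\log n/n})$. Neither range can be enlarged asymptotically.

Those authors identify the independence of the edges as the one substantive assumption of their model. It is a strong assumption, since the matches of a competition share players and the comparisons in an election share voters. We ask how much of it is needed. We use the standard relaxation in which any $k$ edges are independent, while larger collections may be correlated arbitrarily.

The table gives the necessary and sufficient condition under which a solution selects all alternatives with high probability for *every* $k$-wise independent distribution with edge probabilities in $[p,1-p]$. "Never" means that the guarantee fails even for $p=1/2$.

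| Independence | Top cycle | Uncovered set |
|---|---|---|
| $k\le3$ | never | never |
| $4\le k\le11$ | $p\in\omega(1/n)$ | never |
| $12\le k\le15$ | $p\in\omega(1/n)$ | $p\in\omega(n^{-1/4})$ |
| $16\le k\le19$ | $p\in\omega(1/n)$ | $p\in\omega(n^{-1/3})$ |
| any fixed $k\ge12$ | $p\in\omega(1/n)$ | $p\in\omega\big(n^{-1/2+1/(2\lfloor k/4\rfloor-2)}\big)$ |

These conditions follow from tight estimates of the worst-case probability of excluding an alternative. For fixed $k$, this probability has order

$$\min\Big\{1,\ \frac{pn}{(pn)^{\lfloor k/2\rfloor}}\Big\}\qquad\text{and}\qquad\min\Big\{1,\ \frac{(pn)^2}{(p^2n)^{\lfloor k/4\rfloor}}\Big\}$$

for the top cycle ($k\ge2$, Section 3) and the uncovered set ($k\ge8$, Section 4), respectively. In Section 5 we let $k$ grow with $n$. In graph-theoretic terms, the results describe how much independence forces a random tournament to be strongly connected or to have diameter two.

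### 1.1 Related Work

For uniformly random tournaments, Moon and Moser (1962) treated the top cycle, Fey (2008) the uncovered set and the Banks set, and Scott and Fey (2012) the minimal covering set. Łuczak et al. (1996) found the threshold for the top cycle when the edges of a transitive tournament are reversed at random. Kim et al. (2017) studied single-elimination winners under unequal edge probabilities, and Manurangsi and Suksompong (2021) obtained thresholds for these winners and for generalized kings. All of these results assume independent edges.

The closest work on limited independence is by Alon and Nussboim (2008), who studied undirected graphs with a common edge probability $p$. They showed that 4-wise independence gives connectivity when $p\in\omega(n^{-1/2})$, and that pairwise independence does not suffice at $p=1/2$. They also showed that 12-wise independence makes all codegrees concentrate when $p\in\omega(n^{-1/6})$ and $p$ is not too close to 1. Our upper bounds start from the same moment method. Our main construction shows, as a by-product, that their constant 12 is optimal.

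The largest probability that $k$-wise independent bits take one prescribed value was studied by Benjamini et al. (2012) and Peled et al. (2011). Alon and Nussboim amplify such unlikely events by repeating a construction on disjoint sets of edges, and we use this idea in Section 5. Our tight bounds instead involve events that share edges. We cancel their low-degree correlations approximately, and remove the remaining error by an argument of O'Donnell and Zhao (2018).

## 2 Preliminaries

Let $T$ be a tournament on a set $A$ of $n$ alternatives, and write $u\to v$ if $u$ dominates $v$. We consider the following tournament solutions.

- The *top cycle* $TC(T)$ is the smallest nonempty set whose members dominate all nonmembers.
- The *uncovered set* $UC(T)$ contains the alternatives that reach every other alternative by a directed path of length at most two.
- $COND(T)$ consists of the alternative that dominates all others (a *Condorcet winner*) if there is one, and equals $A$ otherwise.
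- $CNL(T)$ contains the alternatives that dominate at least one other alternative.

Both $COND(T)$ and $CNL(T)$ contain $TC(T)$.

Let $0<p\le1/2$. A random tournament is *$(k,p)$-random* if the orientations of any $k$ edges are mutually independent and $p_{u,v}:=\Pr[u\to v]\in[p,1-p]$ for all $u\ne v$. For a solution $S$, define

$$\Phi_S(n,k,p)=\sup\Pr[S(T)\ne A],$$

where the supremum is over all $(k,p)$-random tournaments on $A$. This quantity is nonincreasing in both $k$ and $p$.

Throughout, $n$ is sufficiently large and logarithms are natural. "With high probability" means with probability tending to 1. Except in Section 5, $k$ is fixed, and all constants, including those in asymptotic notation, depend only on $k$. The constant $C$ may change from line to line.

Let $\mu^-(v)$ and $\mu^+(v)$ be the expected indegree and outdegree of $v$. Both are at least $p(n-1)$. Since any $s$ alternatives span $\binom s2$ edges, for every $y\ge0$ we have

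$$|\{v:\mu^-(v)\le y\}|\le2y+1\qquad\text{and}\qquad|\{v:\mu^+(v)\le y\}|\le2y+1.\tag{1}$$

Besides the Chernoff bound, we use two published inequalities.

**Lemma 1** (Bellare and Rompel, 1994, Lemma 2.3). *Let $t\ge4$ be even, and let $Z$ be a sum of $t$-wise independent $[0,1]$-valued variables, with $\mathbb EZ=\mu$. For $a>0$,*
$$\Pr[|Z-\mu|\ge a]\le8\Big(\frac{t\mu+t^2}{a^2}\Big)^{t/2}.$$
*In particular, $\Pr[|Z-\mu|\ge\mu/10]=O(\mu^{-t/2})$ for fixed $t$.*

**Lemma 2** (Bandeira and van Handel, 2016, Corollary 3.12, in rectangular form). *Let $W$ be a matrix with at most $n$ rows and columns in total, whose entries are independent, symmetrically distributed, and bounded by 1 in absolute value. Suppose that the variances in each row and in each column sum to at most $\sigma^2$. Then, for an absolute constant $C_0$ and all $t\ge0$,*
$$\Pr[\|W\|_{\rm op}\ge3\sigma+t]\le ne^{-t^2/C_0}.$$

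**Sign vectors.** For $x\in\{\pm1\}^E$ and $H\subseteq E$, put $\chi_H(x)=\prod_{f\in H}x_f$. These monomials are orthonormal under the uniform distribution, and $\|\cdot\|$ denotes the corresponding $L^2$ norm. Consider a sum of at most $N$ monomials with coefficients bounded by $\alpha$ in absolute value. If each $\chi_H$ occurs at most $D$ times, then the norm of the sum is at most

$$\alpha\sqrt{ND}.\tag{2}$$

For a distribution $\nu$ on $\{\pm1\}^E$, define

$$[\nu]=\sum_{1\le|H|\le k}(\mathbb E_\nu\chi_H)\,\chi_H.$$

We call $\nu$ *$k$-wise uniform* if $[\nu]=0$, that is, if any $k$ coordinates are independent and unbiased. The next lemma restates the argument of O'Donnell and Zhao (2018, Theorem 1.1).

**Lemma 3.** *Let $\nu,\rho$ be distributions and $w,K>0$. If $\|w[\nu]+[\rho]\|\le K$, then some $k$-wise uniform distribution is pointwise at least $\frac{w}{w+1+e^kK}\,\nu$.*

*Proof.* Put $Q=-(w[\nu]+[\rho])/(e^kK)$, so that $\|Q\|\le e^{-k}$. As $\psi$ ranges over all distributions, the polynomials $[\psi]$ form a compact convex set. If $Q$ lay outside it, a separating hyperplane would give a nonnegative function $g$ of degree at most $k$ with $\mathbb Eg+\mathbb E[gQ]<0$. Hypercontractivity gives $\|g\|\le e^k\,\mathbb E|g|$ (O'Donnell, 2014, Theorem 9.22), so this contradicts the Cauchy–Schwarz inequality. Hence $Q=[\psi]$ for some $\psi$, and we normalize $w\nu+\rho+e^kK\psi$. ∎

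**Layered tournaments.** Most of our examples have the following form, for a parameter $m\le n/2$.

1. Partition $A$ into $I,R,J$ with $|I|=|J|=m$.
2. Draw a graph $G$ that contains every pair within a part, and contains each other pair independently with probability $2p$.
3. Orient the pairs outside $G$ from $I$ to $R\cup J$ and from $R$ to $J$.
4. Orient the edges of $G$ by a $k$-wise uniform vector $x\in\{\pm1\}^{E(G)}$, whose distribution may depend on $G$.

In the last step, signs are relative to a fixed reference orientation. For an edge $uv$ of $G$, we write $x_{uv}=1$ if $u\to v$ and $x_{uv}=-1$ otherwise.

Any $k$ edges of the resulting tournament have the same joint distribution as when $x$ is fully uniform. In that case all edges are independent, with probabilities in $\{p,1/2,1-p\}$. Thus every layered tournament is $(k,p)$-random.

## 3 Top Cycle

We first show that 4-wise independence preserves the threshold $1/n$ (Theorem 1). We then show that neither the number 4 nor the probability estimate can be improved (Theorems 2 and 3).

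**Theorem 1.** *Fix $k\ge4$ and let $h=\lfloor k/2\rfloor$. Then $\Phi_{TC}(n,k,p)=O((pn)^{1-h})$.*

The proof for independent edges by Saile and Suksompong sums over exponentially many cuts, which polynomial tail bounds cannot support. We show instead that when all degrees are typical, every dominating set of size at most $n/2$ separates one fixed alternative from one fixed large set.

*Proof.* We may assume that $pn\ge1$. By (1), the $s$th smallest expected indegree is at least $\max\{p(n-1),(s-1)/2\}$, and the same holds for outdegrees. By Lemma 1, all indegrees and outdegrees are therefore within 10% of their expectations, except with probability

$$O\Big(\sum_{s\ge1}\max\{p(n-1),(s-1)/2\}^{-h}\Big)=O((pn)^{1-h}).$$

Let $a$ minimize $\mu^-$, and let $U$ consist of $\lceil n/6\rceil$ alternatives with the smallest values of $\mu^+$. Both choices are deterministic. Suppose that the degrees are as above, and that a set $B$ of size $1\le s\le n/2$ dominates its complement.

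Some member of $B$ has indegree less than $s/2$, so the indegree of $a$ is less than $\frac{11}{9}\cdot\frac s2<s$. Hence $a\in B$.

Next, put $s'=n-s$. The average outdegree of the alternatives outside $B$ is less than $s'/2$, so more than $s'/3\ge n/6$ of them have outdegree at most $3s'/4$. Every member of $U$ then has outdegree at most $\frac{11}9\cdot\frac{3s'}4<s'$. Hence $U\cap B=\emptyset$.

It follows that $a$ dominates $U\setminus\{a\}$, an event of probability $O((pn)^{-h})$ by Lemma 1. Reversing all edges handles dominating sets of size greater than $n/2$. ∎

**Theorem 2.** *There is a $(3,1/2)$-random tournament that has a Condorcet winner with probability at least $1/3$ and satisfies $TC(T)\ne A$ with probability at least $n/(n+1)$.*

*Proof.* Take any random tournament, relabel it uniformly at random, and reverse all edges with probability $1/2$. Products of an odd number of edge signs then have mean zero. So do products of two disjoint edges, as we see by exchanging the endpoints of one of them. Put $s_u=\sum_{v\ne u}x_{uv}$. By symmetry, products of two adjacent edges have mean zero exactly when $\mathbb E\sum_us_u^2=n(n-1)$.

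For even $n$, start from a Condorcet winner above a regular tournament. Then $\sum_us_u^2=(n-1)^2+(n-1)$, as required. For odd $n$, a Condorcet winner above a near-regular tournament gives $\sum_us_u^2=(n-1)(n+1)$. Use this tournament with probability $n/(n+1)$, and a regular tournament on $A$ otherwise. ∎

**Theorem 3.** *Fix $k\ge4$ and let $h=\lfloor k/2\rfloor$. Some $(k,p)$-random tournament has a Condorcet winner with probability $\Omega(\min\{1,(pn)^{1-h}\})$.*

The plan is to plant a winner, obtaining a distribution $\nu$, and then to apply Lemma 3. This requires a second distribution $\rho$ whose low-degree correlations are nearly opposite to those of $\nu$. The next lemma supplies $\rho$, both here and in Section 4.

**Definition 1.** Let $b_\pi\in\{0,\pm1\}^X$ for $\pi$ in a finite index set $\Pi$. A *decomposition* of a nonempty set $F\subseteq X$ is a family $\mathcal F=\{(\pi_1,L_1),\dots,(\pi_q,L_q)\}$ such that

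- the indices $\pi_1,\dots,\pi_q$ are distinct;
- each $L_s$ is a nonempty subset of $F\cap\operatorname{supp}(b_{\pi_s})$ of even size;
- the symmetric difference of $L_1,\dots,L_q$ is $F$.

**Lemma 4.** *Fix integers $r\ge1$ and $k\ge2r$. There are constants $c,C>0$ with the following property. Suppose that $\Lambda\ge1$, that $0<\delta\le c\Lambda^{-r}$, and that*

$$\sum_{\pi\in\Pi}\langle b_\pi,v\rangle^2\le\Lambda|v|^2\quad\text{for all }v\in\mathbb R^X.\tag{3}$$

*Then there is a distribution $\rho$ on $\{\pm1\}^X$ such that, for $1\le|F|\le k$,*

$$\mathbb E_\rho\chi_F=\sum_{\mathcal F}a_{\mathcal F}\prod_{(\pi,L)\in\mathcal F}\ \prod_{f\in L}b_{\pi,f},\tag{4}$$

*where the sum is over the decompositions of $F$. The coefficients $a_{\mathcal F}$ depend on the vectors $b_\pi$ only through their supports, and satisfy:*

1. *$|a_{\mathcal F}|\le(C\delta)^{|\mathcal F|}$;*
2. *$a_{\mathcal F}=-\delta+O(\delta^2\Lambda)$ if $|\mathcal F|=1$ and $|F|\le2r$;*
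3. *$\sum_{\mathcal F}|a_{\mathcal F}|=O(1)$ for each $F$.*

The proof is in the appendix. Note that (3) forces every support to have size at most $\Lambda$ (take $v=b_\pi$). It also forces every coordinate to lie in at most $\Lambda$ supports (take $v$ to be a standard basis vector).

*Proof of Theorem 3.* By monotonicity, we may assume that $k=2h+1$ and $pn\ge4$. Use a layered tournament with $m=\lfloor pn\rfloor$. With probability at least $1-me^{-2pn/3}\ge1/2$, every $i\in I$ has degree at most $5pn$ in $G$. Fix such a graph.

For $i\in I$, let $b_i$ be supported on the edges of $G$ at $i$, with the signs that orient them away from $i$. By the Cauchy–Schwarz inequality, (3) holds with $\Lambda=10pn$. Let $\rho$ be given by Lemma 4 with $r=h$ and $\delta=c\Lambda^{-h}$.

To sample from $\nu$, choose $i\in I$ and $\sigma\in\{\pm1\}$ uniformly, set $x=\sigma b_i$ on the support of $b_i$, and choose the other signs uniformly. If $\sigma=1$, then $i$ is a Condorcet winner. The polynomial $m[\nu]$ is the sum of the terms $\chi_F\prod_{f\in F}b_{i,f}$ over all decompositions $\{(i,F)\}$ with $|F|\le k$.

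Put $w=\delta m$. In $w[\nu]+[\rho]$, these terms cancel up to coefficients $O(\delta^2\Lambda)$. By (2), what remains of them has norm

$$O(\delta^2\Lambda\cdot m^{1/2}\Lambda^h)=O(\Lambda^{3/2-h}).$$

Every index in a decomposition of $F$ is an endpoint of an edge of $F$. Thus $q\le2k$, and each $F$ has $O(1)$ decompositions. Since $|F|$ is even, it is at most $2h$, so there are $O(m^q\Lambda^{2h})$ decompositions of size $q$ in total. For $q\ge2$, they contribute norm $O(\delta^qm^{q/2}\Lambda^h)=O(1)$.

Lemma 3 now gives a $k$-wise uniform orientation of $G$ that produces a Condorcet winner with probability $\Omega(w)=\Omega((pn)^{1-h})$. ∎

Reversing all edges shows that $\Phi_{CNL}=\Phi_{COND}$, and both are at most $\Phi_{TC}$. We obtain the following.

**Corollary 1.** *For fixed $k\ge2$ and $S\in\{TC,COND,CNL\}$, uniformly in $p\in(0,1/2]$,*
$$\Phi_S(n,k,p)=\Theta\big(\min\{1,(pn)^{1-\lfloor k/2\rfloor}\}\big).$$

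## 4 Uncovered Set

For the uncovered set, the threshold itself depends on $k$. Throughout this section, put

$$r=\lfloor k/4\rfloor\qquad\text{and}\qquad\theta=\frac{(pn)^2}{(p^2n)^r}.$$

We prove that an alternative is excluded with probability $O(\theta)$ (Theorem 4), and then construct a matching example (Theorem 5).

**Theorem 4.** *For fixed $k\ge8$, we have $\Phi_{UC}(n,k,p)=O(\theta)$.*

*Proof.* If $r=2$ or $pn<1$, then $\theta>1$, so assume otherwise. For $i\ne j$, the events $j\to l\to i$ involve disjoint pairs of edges as $l$ varies, and are therefore $2r$-wise independent. By Lemma 1, the probability that none of them occurs is $O(\mu_{ij}^{-r})$, where

$$\mu_{ij}=\sum_{l\ne i,j}p_{j,l}\,p_{l,i}\ \ge\ \max\big\{p^2(n-2),\ p(\mu^-(i)-1),\ p(\mu^+(j)-1)\big\}.$$

By (1), at most $(2y/p+3)^2$ ordered pairs have $\mu_{ij}\le y$. Grouping the pairs dyadically by $\mu_{ij}$ gives

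$$\Pr[UC(T)\ne A]=O\Big(\sum_{s\ge0}\frac{(2^spn)^2}{(2^sp^2n)^r}\Big)=O(\theta).\qquad∎$$

The following is our main result.

**Theorem 5.** *For fixed $k\ge8$, we have $\Phi_{UC}(n,k,p)=\Omega(\min\{1,\theta\})$. If $\theta\to\infty$, then $\Phi_{UC}(n,k,p)\to1$.*

We first outline the proof. We plant a pair $i\in I$, $j\in J$ that has the same result against every common neighbor in $G$, which leaves no path $j\to l\to i$. There are about $(pn)^2$ candidate pairs, and we must use all of them although they share edges. The planted condition is quadratic in the edge signs. It becomes linear once the edges leaving $I$ are fixed, so Lemma 4 applies. A count of small graphs then shows that the interactions between different pairs have bounded norm.

*Proof.* By monotonicity, we may assume that $k=4r+3$. We may also assume that $p^2n\ge\log n$, since $\theta\to\infty$ when $p^2n=\log n$. Use a layered tournament with $m=\lfloor pn\rfloor$, and let $\Pi=I\times J$.

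For $\pi=(i,j)\in\Pi$, which we also regard as a two-element set, let $N_\pi$ be the set of common neighbors of $i$ and $j$ in $G$. For $l\in N_\pi$ and $L\subseteq N_\pi$, put

$$z_{\pi,l}=x_{il}x_{jl},\qquad z_{\pi,L}=\prod_{l\in L}z_{\pi,l}.$$

Up to sign, $z_{\pi,L}$ is the monomial of the complete bipartite graph $K(\pi,L)$ between $\pi$ and $L$. We have

$$i\to j\ \text{ and }\ z_{\pi,l}=1\text{ for all }l\in N_\pi\quad\Longrightarrow\quad j\notin UC(T).\tag{5}$$

Indeed, both edges of a path $j\to l\to i$ would have to lie in $G$, and they would give $z_{\pi,l}=-1$. Define

$$P=\sum_{\pi\in\Pi}\ \sum_{\substack{L\subseteq N_\pi\\|L|\in\{2,4,\dots,2r\}}}z_{\pi,L}.$$

We will construct $\rho$ and $\nu$ such that $[\rho]$ is close to a negative multiple of $P$ and $[\nu]$ is close to a positive multiple.

**Step 1: Linearization.** Let $Y$ consist of the edges of $G$ with exactly one endpoint in $I$, and let $X=E(G)\setminus Y$. For $l\in N_\pi$, exactly one of the edges $il$ and $jl$ belongs to $X$. Once the signs $y\in\{\pm1\}^Y$ are fixed, we can therefore write

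$$\sum_{l\in N_\pi}z_{\pi,l}=\langle b_\pi(y),x_X\rangle,\qquad b_\pi(y)\in\{0,\pm1\}^X.$$

The support of $b_\pi(y)$ does not depend on $y$, and we identify it with $N_\pi$.

Choose $G$ at random and $y$ uniformly. Let $W$ be the $I\times(A\setminus I)$ matrix with $W_{il}=x_{il}$ if $il\in Y$, and $W_{il}=0$ otherwise. Its entries are independent and symmetrically distributed, with variance $2p$. For $j\in J$, let $S_j$ be the set of neighbors of $j$ in $G$ that lie outside $I$. For $v\in\mathbb R^X$, using the same sign convention as for $x$ and putting $v_{ii}=0$, we have

$$\langle b_{(i,j)}(y),v\rangle=-\sum_{l\in I}v_{il}W_{lj}+\sum_{l\in S_j}W_{il}v_{jl}.$$

Let $\lambda$ be the largest squared operator norm among the submatrices of $W$ with column set $J$ or $S_j$, $j\in J$. Sum the square of the first term over $j$ for each fixed $i$, and the square of the second term over $i$ for each fixed $j$. Each coordinate of $v$ is used at most twice, so

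$$\sum_\pi\langle b_\pi(y),v\rangle^2\le4\lambda|v|^2.$$

The sets $S_j$ are independent of $W$, and all of them have size at most $5pn$ except with probability $ne^{-2pn/3}$. Apply Lemma 2 with $\sigma^2=10p^2n$ and with $t$ a large constant multiple of $\sqrt{\log n}$. Since $p^2n\ge\log n$, there is a constant $C_1\ge1$ such that (3) holds with

$$\Lambda=C_1p^2n,$$

except with probability $n^{-k-1}$.

Call $G$ *good* if (3) fails for at most an $n^{-k}$ fraction of the vectors $y$. By Markov's inequality, $G$ is good with probability at least $1-1/n$. Fix a good $G$. Then $|N_\pi|\le\Lambda$ for all $\pi$. Note also that $\Lambda=O(m)$ and $\Lambda\to\infty$.

**Step 2: The compensating distribution.** With $c$ from Lemma 4, put

$$\delta=c\min\{\Lambda^{-r},\ m^{-1}\Lambda^{-r/2}\}.$$

To sample from $\rho$, first choose $y$ uniformly. If (3) holds, draw $x_X$ from the distribution of Lemma 4, and otherwise draw it uniformly. We claim that

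$$\|[\rho]+\delta P\|=O(1).\tag{6}$$

Consider a family $\mathcal F=\{(\pi_1,L_1),\dots,(\pi_q,L_q)\}$ with $q\ge1$, distinct pairs $\pi_s$, and nonempty sets $L_s\subseteq N_{\pi_s}$ of even size. Let $H$ be the symmetric difference of the graphs $K(\pi_s,L_s)$. Call $\mathcal F$ *admissible* if $H$ has at most $k$ edges and contains every $X$-edge of every $K(\pi_s,L_s)$. In that case $\mathcal F$ is a decomposition of $H\cap X$.

The coefficients in (4) do not depend on $y$. Multiplying (4) by a monomial in $y$ and averaging over $y$ therefore gives

$$[\rho]=\sum_{\mathcal F\text{ admissible}}a_{\mathcal F}\prod_{(\pi,L)\in\mathcal F}z_{\pi,L}\ +\ \Delta,$$

where $\Delta$ accounts for the vectors $y$ that violate (3). By property 3 of Lemma 4, each of the at most $n^{2k}$ coefficients of $\Delta$ is $O(n^{-k})$. Hence $\|\Delta\|=O(1)$.

The admissible families with $q=1$ correspond exactly to the terms of $P$. There are $O(m^2\Lambda^{2r})$ of them, and each monomial occurs $O(1)$ times. By property 2 and (2), their sum differs from $-\delta P$ by a polynomial of norm

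$$O(\delta^2\Lambda\cdot m\Lambda^r)=O(\Lambda/m)=O(1).$$

Now let $\mathcal F$ be admissible with $q\ge2$. Call the members of its pairs *ends*, and the members of its sets $L_s$ *middles*. An alternative may be both. Let $V(H)$ be the set of nonisolated vertices of $H$. An end is *visible* if it lies in $V(H)$, and *hidden* otherwise. A middle is *free* if it is not an end. We record four facts.

- (a) Each $K(\pi_s,L_s)$ has even degrees and an even number of edges, and hence so does $H$. Thus $|H|\le4r+2$ and $|V(H)|\le k$.
- (b) Since $H$ contains all the $X$-edges, every middle lies in $V(H)$ and every pair has a visible end.
- (c) A hidden end is not a middle, so its edges can cancel only if it lies in at least two pairs. If there are $d$ hidden ends, then $d\le q$ and there are at most $2q-d$ ends in total.
- (d) Free middles are pairwise nonadjacent in $H$ and have degree at least two. Hence there are at most $2r+1$ of them.

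Fix $q$ and $d$. To specify a family, first choose its visible and hidden ends, in $O((2m)^{2q-d})$ ways. By (b), the pairs can then be chosen in at most $2^{k(k+d)}$ ways. The free middles lie in $\bigcup_sN_{\pi_s}$ and can be chosen in at most $(q\Lambda+1)^{2r+1}$ ways. The other middles are visible ends, so at most $2^{kq}$ choices remain for the sets $L_s$. The number of families is therefore at most

$$C^qm^{2q-d}\Lambda^{2r+1}.$$

If $H$ is given, only the hidden ends, the pairs, and the sets $L_s\subseteq V(H)$ remain to be chosen. Thus each $H$ arises from at most $C^qm^d$ of these families. By (2), their contribution has squared norm at most

$$(C\delta^2m^2)^q\Lambda^{2r+1}\le C^q\Lambda^{2r+1-rq}.\tag{7}$$

Since $r\ge2$ and $\Lambda\to\infty$, the corresponding norms sum to $O(1)$ over all $q\ge3$ and $d\le q$.

It remains to treat $q=2$. For families with at most $2r$ free middles, we save a factor $\Lambda$ in (7), which gives $O(1)$.

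Suppose that there are $2r+1$ free middles. Then $H$ has exactly two edges at each of them and no other edges. Let $L_s^*$ be the set of free middles in $L_s$. Each pair $\pi_s$ has an end outside the other pair, and that end has degree $|L_s^*|$ in $H$. So $|L_1^*|$ and $|L_2^*|$ are even, whereas $|L_1^*\cup L_2^*|$ is odd. The two sets therefore intersect and are distinct.

A middle in their intersection has degree two, so the pairs share an end. That end is visible because $L_1^*\ne L_2^*$, and the other two ends are visible by (c). Hence there are $O(m^3\Lambda^{2r+1})$ such families, and each $H$ arises $O(1)$ times. Their contribution has squared norm $O(\delta^4m^3\Lambda^{2r+1})=O(\Lambda/m)=O(1)$. This proves (6).

**Step 3: The planted distribution.** To sample from $\nu$, choose an ordered pair $(\pi,\pi')$ of disjoint members of $\Pi$ uniformly at random. Then choose $x$ uniformly subject to

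$$z_{\pi,l}=1\quad(l\in N_\pi),\qquad z_{\pi',l}=-1\quad(l\in N_{\pi'}).$$

The purpose of $\pi'$ is to cancel the terms with $|L|$ odd. We claim that

$$\big\|[\nu]-2m^{-2}P\big\|=O(m^{-2}\Lambda^r).\tag{8}$$

Given $(\pi,\pi')$, the indicator of the constraints is proportional to

$$\sum_{L\subseteq N_\pi,\ L'\subseteq N_{\pi'}}(-1)^{|L'|}z_{\pi,L}\,z_{\pi',L'}.$$

These monomials are distinct unless $G$ contains the four-cycle between $\pi$ and $\pi'$. In that case the only relation among them is $z_{\pi,\pi'}=z_{\pi',\pi}$, and each monomial occurs twice with the same sign. So the constraints are consistent, and the density of $x$ with respect to the uniform distribution is the sum of the distinct terms.

On averaging over $(\pi,\pi')$, the terms $z_{\pi,L}$ and $(-1)^{|L'|}z_{\pi',L'}$ of degree between 1 and $k$ give $2m^{-2}P$. This counts the four-cycle twice, so we need one correction term for it. The remaining terms have $L\notin\{\emptyset,\pi'\}$ and $L'\notin\{\emptyset,\pi\}$.

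Let $H$ be the graph of a remaining term, with $|H|\le k$. Both members of $\pi$ lie in $V(H)$: either $L$ has an element outside $\pi'$, which is adjacent to both, or $|L|=1$ and both have odd degree. The same holds for $\pi'$. Thus $H$ arises from $O(1)$ choices of $(\pi,\pi')$, as does each four-cycle.

Each element of $(L\cup L')\setminus(\pi\cup\pi')$ has degree at least two in $H$, and $|H|$ is even. So there are at most $2r+1$ such elements. If there are exactly $2r+1$, then each lies in just one of $L,L'$, and $H$ has no edge between $\pi$ and $\pi'$. The sets $L\cap\pi'$ and $L'\cap\pi$ are then both empty or both of size two. Hence $|L|+|L'|$ is odd, and the term cancels with the corresponding term for $(\pi',\pi)$.

We are left with $O(m^4\Lambda^{2r})$ terms, with coefficients $O(m^{-4})$ and multiplicities $O(1)$. Now (8) follows from (2).

**Step 4: Mixing.** Put $w=\delta m^2/2$, so that $w=\Theta(\min\{\theta,\sqrt\theta\})$. By (6) and (8),

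$$\|w[\nu]+[\rho]\|=O(1+\delta\Lambda^r)=O(1).$$

For each good $G$, Lemma 3 provides a $k$-wise uniform distribution that is pointwise at least $\frac w{w+C}\nu$, and we use it to orient $G$. Other graphs are oriented uniformly.

The constraints in Step 3 do not involve the edge between the members $i,j$ of $\pi$, and $\pi$ is chosen independently of $G$. If $G$ is random and $x$ is drawn from $\nu$, then $j\to i$ has probability $p$. By (5), our layered tournament therefore satisfies

$$\Pr[UC(T)\ne A]\ge\Big(1-p-\frac1n\Big)\frac w{w+C}.$$

This proves the first assertion. Since $\theta=p^{-2}(p^2n)^{2-r}\le p^{-2}$, the condition $\theta\to\infty$ implies both $p\to0$ and $w\to\infty$. This proves the second. ∎

**Corollary 2.** *If $k\le11$, then $\Phi_{UC}(n,k,1/2)=\Omega(1)$. For fixed $k\ge12$, put $p^*=n^{-1/2+1/(2\lfloor k/4\rfloor-2)}$. Then $\Phi_{UC}(n,k,p)\to0$ if and only if $p\in\omega(p^*)$, and $\Phi_{UC}(n,k,p)\to1$ if $p\in o(p^*)$.*

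The same statements hold for the iterated uncovered set, which equals $A$ exactly when $UC(T)$ does. The lower bounds also hold for every refinement of the uncovered set, including the Banks set and the minimal covering set.

**Remark.** When $p=1/2$, the graph $G$ is complete. Suppose that we set $x_{uv}=x_{vu}$ and read this sign as adjacency in an undirected graph. The construction is unchanged apart from signs, and the members of $\pi'$ have no common neighbor. Taking $r=2$ gives an 11-wise independent random graph with edge probability $1/2$ in which some codegree is zero with probability $\Omega(1)$. The constant 12 in Lemma 4 of Alon and Nussboim (2008) therefore cannot be lowered.

## 5 Growing Independence

By Corollary 2, no fixed $k$ recovers the threshold $\sqrt{\log n/n}$. We now determine the order of $k$ that does.

**Theorem 6.** *If $k\ge5\log n$ and $p\ge8\sqrt{\log n/n}$, then $\Phi_{UC}(n,k,p)\to0$. If $k\in o(\log n)$ and $p\in O(\sqrt{\log n/n})$, then $\Phi_{UC}(n,k,p)\to1$.*

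*Proof.* For the first assertion, put $t=2\lceil\log n\rceil$. For any $i\ne j$, the events $j\to l\to i$ are $t$-wise independent, and the expected number that occur is at least $p^2(n-2)\ge30t$. By Lemma 1, the probability that none occurs is at most $8(31/900)^{t/2}\le8n^{-3}$. A union bound over $i,j$ finishes the argument.

For the second assertion, we may assume that $p=K\sqrt{\log n/n}$ for a constant $K$. Use a layered tournament with $m=\lfloor n^{1/3}\rfloor$, and match $I$ with $J$. For a matched pair $\pi$, let $E_\pi$ be the set of edges of $G$ that join $\pi$ to its common neighbors in $R$. These sets are disjoint. Each has size at most $N=\lceil16K^2\log n\rceil$ with probability at least $1/2$, independently of the others.

By Carathéodory's theorem, some $k$-wise uniform distribution on $\{\pm1\}^{E_\pi}$ has at most $\sum_{s\le k}\binom{|E_\pi|}{s}$ atoms. After multiplying by a fixed sign vector, we may assume that its heaviest atom orients all edges away from $\pi$. If $|E_\pi|\le N$, this atom has probability at least $(eN/k)^{-k}=n^{-o(1)}$. Use these distributions independently, and orient the rest of $G$ uniformly.

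With high probability, some matched pair receives its heaviest atom. Let $(i,j)$ be the first such pair. There is no path $j\to l\to i$ with $l\in R$. The choice of $(i,j)$ is independent of the edges between $I$ and $J$. So, with probability at least $1-2pm=1-o(1)$, alternative $i$ dominates all of $J$ and all of $I$ dominates $j$. In that case $j\notin UC(T)$. ∎

## 6 Conclusion

The top cycle and the uncovered set depend on independence to very different degrees. For the top cycle, independence of every four edges already gives the threshold of the fully independent model. For the uncovered set, no guarantee is possible until every twelve edges are independent, and the original threshold requires logarithmic independence.

Our examples for the uncovered set orient the edges within each layer without bias. It remains open whether the same exponents can be attained when the edge probabilities are those of the Condorcet random model. The examples are also nonconstructive because of Lemma 3, and it would be interesting to find explicit ones.

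## A Appendix

### A.1 Proof of Lemma 4

We perturb a standard Gaussian vector independently along each direction $b_\pi$ and then round it to signs. Rounding a Gaussian vector through a bounded function is familiar from quadratic optimization (see, e.g., Charikar and Wirth, 2004). We round through the sine function, which lets us compute all correlations exactly.

**The perturbation.** Put $\tau=\Lambda^{-1/2}\le1$, and let $y_a=\sinh^2(a\tau)/\tau^2$ for $a=0,\dots,r$. These numbers lie in $[0,\sinh^2r]$, and any two of them differ by at least 1. Their Vandermonde matrix therefore has a bounded inverse. Hence there are reals $\alpha_0,\dots,\alpha_r$, each of size $O(\delta\Lambda^r)$, such that

$$\sum_a\alpha_a=0,\qquad\sum_a\alpha_a\sinh^{2s}(a\tau)=-\delta(-e)^s\quad(s=1,\dots,r).\tag{9}$$

Choose $c\le1$ so small that $\sum_a|\alpha_a|e^{a^2/2}\le1$. Define

$$\gamma(u)=\sum_{a=0}^r\alpha_a\cosh(a\tau u).$$

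This function is even, and $\gamma(0)=0$. We need two further properties.

First, let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. The identity $\mathbb E[\varepsilon_1e^{y\varepsilon_1}]=\sinh y$ and (9) give

$$\mathbb E[\varepsilon_1\cdots\varepsilon_{2s}\,\gamma(\varepsilon_1+\dots+\varepsilon_{2s})]=-\delta(-e)^s\quad(s=1,\dots,r).\tag{10}$$

Second, for an integer $u$ with $|u|\le k$, the function $\cosh(uy)$ is a polynomial in $\cosh y=\sqrt{1+\sinh^2y}$. By Taylor's theorem, for $0\le y\le r$ it equals a fixed polynomial of degree at most $r$ in $\sinh^2y$, up to an error $O(\sinh^{2r+2}y)$. Taking $y=a\tau$ and using (9), we obtain

$$|\gamma(u)|=O(\delta)+O(\delta\Lambda^r\tau^{2r+2})=O(\delta).\tag{11}$$

**The distribution.** Let $\varphi$ be the standard normal density. By (9) and the choice of $c$, the function

$$\varphi(t)\Big(1+\sum_a\alpha_ae^{a^2/2}\cos(at)\Big)$$

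is a probability density. Its characteristic function at $\xi$ is $e^{-\xi^2/2}\big(1+\sum_a\alpha_a\cosh(a\xi)\big)$.

Let $(t_\pi)_{\pi\in\Pi}$ be independent samples from this density. Let $g'$ be an independent centered Gaussian vector with covariance matrix $\mathrm{Id}-\tau^2\sum_\pi b_\pi b_\pi^{\mathsf T}$, which is positive semidefinite by (3). The vector $g=g'+\tau\sum_\pi t_\pi b_\pi$ satisfies

$$\mathbb E\,e^{\mathrm i\langle v,g\rangle}=e^{-|v|^2/2}\prod_\pi\big(1+\gamma(\langle b_\pi,v\rangle)\big)\qquad\text{for all }v\in\mathbb R^X.$$

Given $g$, choose the signs $x_f$ independently with means $\sin g_f$, and let $\rho$ be the distribution of $x$. Since $\sin y=\mathrm i^{-1}\mathbb E[\varepsilon_1e^{\mathrm i\varepsilon_1y}]$, we have

$$\mathbb E_\rho\chi_F=(\mathrm i\sqrt e)^{-|F|}\ \mathbb E_\varepsilon\Big[\chi_F(\varepsilon)\prod_\pi\Big(1+\gamma\Big(\sum_{f\in F}b_{\pi,f}\varepsilon_f\Big)\Big)\Big],\tag{12}$$

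where $\varepsilon$ is uniform on $\{\pm1\}^F$.

**The expansion.** Fix $F$ with $1\le|F|\le k$, and put $F_\pi=F\cap\operatorname{supp}(b_\pi)$. As $\gamma$ is even, there is a Fourier expansion

$$\gamma\Big(\sum_{f\in F}b_{\pi,f}\varepsilon_f\Big)=\sum_{\substack{L\subseteq F_\pi\\|L|\text{ even}}}\gamma_{\pi,L}\prod_{f\in L}b_{\pi,f}\varepsilon_f.$$

The coefficient $\gamma_{\pi,L}$ depends only on $|F_\pi|$ and $|L|$. It is $O(\delta)$ by (11), and it vanishes if $F_\pi=\emptyset$.

Substitute these expansions into (12) and multiply out. A term survives the expectation exactly when its nonempty sets $L$ form a decomposition $\mathcal F$ of $F$, in which case $|F|$ is even. This gives (4) with

$$a_{\mathcal F}=(-e)^{-|F|/2}\prod_{(\pi,L)\in\mathcal F}\gamma_{\pi,L}\prod_{\pi\text{ not used in }\mathcal F}(1+\gamma_{\pi,\emptyset}).$$

These coefficients depend on the vectors $b_\pi$ only through their supports.

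At most $k\Lambda$ indices have $F_\pi\ne\emptyset$, and $\delta\Lambda\le1$. The last product is therefore $1+O(\delta\Lambda)$, which proves property 1. If $\mathcal F=\{(\pi,F)\}$ and $|F|\le2r$, then $\gamma_{\pi,F}=-\delta(-e)^{|F|/2}$ by (10), which proves property 2. Finally, each index admits at most $2^k$ sets $L$, so

$$\sum_{\mathcal F}|a_{\mathcal F}|\le(1+2^kC\delta)^{k\Lambda}=O(1).$$

This is property 3. ∎
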